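\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\F}{\mathbb{F}}

\begin{document}
\title{Optimal Mistake Bounds for Listing the True Label Using Partial Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Known mistake bounds for online linear classification with partial labels accept any candidate label as a correct prediction. We ask what can be guaranteed about the true label when the candidate sets are adversarial. The learner outputs a list of $\ell$ out of $K$ labels and then sees a candidate set of size at most $c$. The data have radius $R$ and are max linearly separable with margin $\gamma$. For $2\le c\le\ell<K$, for $R/\gamma$ above an absolute constant and for large $T$, we show that the optimal expected number of missed true labels in $T$ rounds is
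\[
\Theta\left(\frac{R^2}{\gamma^2}\cdot\frac{K-\ell}{K-c}\cdot\frac{\ln T}{\ln(1+\ell/c)}\right).
\]
Thus a list as long as the candidate set is enough, while shorter lists fail on a constant fraction of the rounds. In contrast to learning with exact labels, no list size below $K$ gives a bound independent of $T$, even with two candidates and a constant margin.
\end{abstract}

\section{Introduction}
In learning with partial labels, each example comes with a set of candidate labels, one of which is the true label. The learner is never told which one. Guarantees about the true label therefore usually rest on an assumption about how the false candidates are generated. The standard one is a small ambiguity degree, which says that no false label always accompanies the true one \cite{Cour,Liu}.

Bhattacharjee and Manwani \cite{BM} study the online problem without such an assumption. They introduce average and max linear separability, along with the algorithms Avg Perceptron and Max Perceptron. Under average separability, they prove a mistake bound for Avg Perceptron that does not depend on the number of rounds $T$. This bound counts predictions outside the candidate set, as does the general theory of set-valued feedback \cite{Raman}. Their experiments, however, measure the error against the true label.

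This difference raises a question. \emph{What does separability alone allow us to guarantee about the true label?} A single prediction cannot work, because two labels may always occur together. We therefore let the learner output a list, which it must choose before seeing the candidates.

With exact labels, Moran et al.\ \cite{Moran} give a List Perceptron with a finite mistake bound. In our problem, the learner may never find out that it has made a mistake. Unobserved mistakes have been studied in learning from correct demonstrations. Joshi et al.\ \cite{Joshi} obtain the bound $\log_2|\mathcal H|$ for a finite class $\mathcal H$, and extend their method to several guesses per round. Their result applies here if a list is viewed as an answer and the candidate set as a demonstration, and it is the closest earlier result that we know. Pour et al.\ \cite{Pour} and Shao et al.\ \cite{Shao} characterize such games by tree dimensions. To our knowledge, the value of the game has not been determined for large-margin classifiers. Discretizing them gives a bound that grows with the dimension.

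We determine the dimension-free rate. Our contributions are the following.
\begin{enumerate}
\item We give List Max Perceptron. Under max linear separability, and with lists no longer than the largest candidate set, it misses the true label $O((R/\gamma)^2\ln T)$ times.
\item For large $T$, we prove upper and lower bounds that match up to an absolute constant in the margin, the horizon, the number of classes, the candidate set size and the list size.
\item We show that the factor $\ln T$ remains on average separable data with two candidates, even if the learner may list all labels but one. On the same data, Avg Perceptron leaves the candidate set only a bounded number of times.
\end{enumerate}

\section{List Prediction Using Partially Labeled Data}
Let $[K]=\{1,\ldots,K\}$ be the label set and let $\overline Y=[K]\setminus Y$. A linear classifier is a matrix $W\in\mathbb R^{d\times K}$ with columns $\w_i$ and Frobenius norm $\|W\|$. Its max prediction hinge loss \cite{Nguyen,BM} is
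\[
L_{MPH}(W,\x,Y)=\Big[1-\max_{i\in Y}\w_i\cdot\x+\max_{j\in\overline Y}\w_j\cdot\x\Big]_+ .
\]
Throughout, $c<K$ is an \emph{upper} bound on the size of the candidate sets, and $B=R^2/\gamma^2\ge1$.

\begin{definition}[Admissible Sequence]
A sequence $(\x^t,Y^t,y^t)$, $t\in[T]$, is admissible if $\|\x^t\|\le R$, $1\le|Y^t|\le c$, and some $W^*$ with $\|W^*\|\le1$ satisfies, for all $t$,
\begin{equation}\label{eq:sep}
y^t\in\argmax_{i\in[K]}\w_i^*\cdot\x^t,\qquad
\max_{i\in Y^t}\w^*_i\cdot\x^t-\max_{j\in\overline Y^t}\w^*_j\cdot\x^t\ge\gamma .
\end{equation}
\end{definition}
The inequality is the max linear separability of \cite{BM}. It forces $y^t\in Y^t$, and it requires no margin between two candidates. Replacing the maximum over $Y^t$ by the average over $Y^t$ gives the stronger condition of average linear separability.

In round $t$, the learner sees $\x^t$, outputs a list $L^t\subseteq[K]$ with $|L^t|\le\ell$, and then sees $Y^t$. The round is a \emph{miss} if $y^t\notin L^t$. Let $M^*(T)$ be the smallest worst-case expected number of misses of a randomized learner. The worst case is over admissible sequences in any dimension.

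Lists shorter than $c$ fail. Repeat one instance $\x$ of norm $R$ with $Y^t=[c]$, and choose $y\in[c]$ uniformly. Let $\w_y^*=\x/R$ and let the other columns be zero. The feedback is independent of $y$, so $M^*(T)\ge(1-\ell/c)T$. From now on we assume $c\le\ell<K$ and write
\[
\Psi=B\cdot\frac{K-\ell}{K-c}\cdot\frac{\ln T}{\ln(1+\ell/c)} .
\]

\section{List Max Perceptron}
For a matrix $W$, define its set of leading labels
\[
A_W(\x)=\{i:\ \w_i\cdot\x>\max_j\w_j\cdot\x-1\}.
\]
Then $L_{MPH}(W,\x,Y)=0$ if and only if $A_W(\x)\subseteq Y$. We say that a set of labels \emph{covers} $W$ if it contains $A_W(\x)$.

Algorithm~\ref{alg} keeps a weighted pool of matrices. Max Perceptron promotes its highest scoring candidate, whereas a member of the pool creates one child for every candidate. Running copies of a learner on guessed labels is a known technique \cite{Auer,BPS,Daniely}. The greedy choice of the list, and the idea of raising the weight of a hypothesis under which we may have erred, come from Joshi et al.\ \cite{Joshi}. Using the sets $A_W$ lets us dispense with a margin among the candidates.

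\begin{algorithm}[t]
\caption{List Max Perceptron}\label{alg}
\begin{algorithmic}
\STATE Set $q=\lfloor\ell/c\rfloor$ and $\eta=1/(2R^2)$. The pool contains $W=0$ with weight $1$.
\FOR{$t=1,2,\ldots$}
\STATE Receive $\x^t$.
\STATE For $i=1,\ldots,q$, choose a set $L_i$ of $c$ labels covering the largest weight of members that none of $L_1,\ldots,L_{i-1}$ covers.
\STATE Output $L^t=L_1\cup\cdots\cup L_q$ and receive $Y^t$.
\FOR{each member $W$, of weight $\alpha$, present at the start of the round}
\IF{$L_{MPH}(W,\x^t,Y^t)>0$}
\STATE Choose $j\in\argmax_{i\in\overline Y^t}\w_i\cdot\x^t$ and delete $W$ from the pool.
\ELSE
\STATE Choose $j\in\argmax_{i\in[K]}\w_i\cdot\x^t$.
\STATE If no $L_i$ covers $W$, change its weight to $(1+q)\alpha$.
\ENDIF
\STATE For each $y\in Y^t$, add the child $W+\eta\,\x^t(\e_y-\e_j)^\top$ with weight $\alpha/(ct)$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

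When $\ell$ is close to $K$, we use a \emph{padded} version. It runs Algorithm~\ref{alg} with list size $\ell_0=\max\{c,\min\{\ell,\lfloor K/2\rfloor\}\}$. It extends each list to exactly $\ell_0$ labels and then adds $\ell-\ell_0$ of the remaining labels uniformly at random.

\subsection{Mistake Bound Analysis}
\begin{theorem}[Mistake Bound Under Max Linear Separability]\label{thm:up}
On every admissible sequence, List Max Perceptron satisfies
\[
\sum_{t=1}^T\mathbb I_{\{y^t\notin L^t\}}\le 8B+\frac{8B\ln(cT)+\ln(T+1)}{\ln(1+\lfloor\ell/c\rfloor)} .
\]
For $T\ge K$, its padded version has at most $156\,\Psi$ misses in expectation.
\end{theorem}
Appendix~\ref{app:up} contains the proof. Several separators may explain the same candidate sets while disagreeing about the true labels. The bound holds for all of them at once.

The algorithm needs neither $T$ nor $\gamma$. If $\gamma$ is known, members with more than $8B$ ancestors can be discarded without affecting the proof. The pool then has at most $(cT+1)^{8B}$ members, so the running time is polynomial for fixed $B$ and $c$.

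\section{Lower Bounds for List Prediction}
With exact labels, the multiclass Perceptron makes at most $2B$ mistakes \cite{Crammer}. One might expect a better algorithm, or a longer list, to remove the factor $\ln T$ from Theorem~\ref{thm:up}. Neither does.

\begin{theorem}[Matching Lower Bound]\label{thm:low}
There are absolute constants $B_0,\kappa>0$ with the following property. Let $2\le c\le\ell<K$ and $B\ge B_0$, and let $T$ be large enough in terms of $K$ and $B$. Then every randomized learner has at least $\kappa\Psi$ expected misses on some admissible sequence. Consequently,
\[
\kappa\Psi\le M^*(T)\le156\,\Psi .
\]
In this sequence, every candidate set has exactly $c$ labels, and $W^*$ separates the true label from every other label by at least $\gamma$.
\end{theorem}
Appendix~\ref{app:low} contains the proof. The sequence is drawn from a distribution that does not depend on the learner. Our value of $B_0$ is very large. A moderate value suffices if we give up the sharp dependence on $\ell$.

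\begin{theorem}[Lower Bound Under Average Linear Separability]\label{thm:avg}
Let $2=c\le\ell<K$ and $B\ge720$, and let $T$ be large enough in terms of $K$ and $B$. Every randomized learner has at least $\kappa_\ell B\ln T$ expected misses on some admissible sequence that is also average linearly separable with margin $\gamma$, by the same $W^*$. Here $\kappa_\ell>0$ depends only on $\ell$.
\end{theorem}
Appendix~\ref{app:avg} contains the proof. In both theorems the dimension grows with $T$. Remark~\ref{rem} shows that it has to.

\subsection{Outline of the Construction}
The adversary runs an elimination tournament among many hypotheses. An instance activates $r\ge\ell$ surviving hypotheses, which predict $r$ different labels. All other survivors predict a default label. The candidate set consists of the default label and the labels of $c-1$ random winners. The list cannot protect everyone, so an eventual survivor risks a miss in every match that it plays.

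The difficulty is to keep the margin constant. If hypotheses have orthogonal features, activating $r$ of them needs an instance of norm about $\sqrt r$. This loses a factor $r$ and gives nothing when $r>B$. We instead place the hypotheses in a vector space of characteristic two and activate lines with $0/1$ directions. Such a line can be separated from all other points with a constant margin, whatever its length. The reason is a parity test of the kind used for rank-one matrices in communication complexity \cite{Goos}, together with the standard passage from randomized tests to margins \cite{Linial}.

Lines alone give Theorem~\ref{thm:avg}. They stop being useful once the survivors are too sparse to fill them. For Theorem~\ref{thm:low}, we thicken the lines by larger and larger cells. This needs partitions with arbitrarily many well-spaced cell sizes, all separable with one absolute margin. We obtain them from a Tanner code \cite{Tanner,Sipser} on a biased noisy cube.

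\section{Conclusion}
Max linear separability is enough to recover the true label from adversarial partial labels, provided that the list is as long as the candidate set. We determined the optimal number of misses up to an absolute constant, for long horizons and $R/\gamma$ above an absolute constant. It grows logarithmically with the horizon for every list size from $c$ to $K-1$. The running time of our algorithm is exponential in $R^2/\gamma^2$. We leave open whether average separability allows a comparable guarantee in time polynomial in all parameters.

\appendix
\section{Proof of Theorem~\ref{thm:up}}\label{app:up}
\begin{proof}
\emph{The total weight.} Fix a round. Let $\mathcal G$ be the set of members with zero loss, and let $\tau$ be the weight of the members of $\mathcal G$ that no $L_i$ covers. Let $P_i$ be the set of members first covered by $L_i$.

At step $i$, the algorithm could have chosen a set containing $Y^t$, which covers all of $\mathcal G$. Hence the weight of $P_i$ is at least the weight of $P_i\cap\mathcal G$ plus $\tau$. So each of the $q$ disjoint sets $P_i\setminus\mathcal G$ has weight at least $\tau$. These members are deleted, which pays for the weight $q\tau$ added to the uncovered members. The children add at most a $1/t$ fraction of the old total. The total weight after $T$ rounds is therefore at most $\prod_{t\le T}(1+1/t)=T+1$.

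\emph{One line of descent.} We follow a member $W$, starting from $0$. If $y^t\in A_W(\x^t)\subseteq Y^t$, then $W$ is not deleted and we stay with it. Otherwise we call the round \emph{corrective} and move to the child indexed by $y^t$.

Put $U=2W^*/\gamma$, and in a corrective round put $G=\x^t(\e_{y^t}-\e_j)^\top$. If the loss is positive, then $j$ is the highest scoring non-candidate, so $\langle W,G\rangle<1$ and $\langle U,G\rangle\ge2$. If the loss is zero, then $y^t\notin A_W(\x^t)$, so $\langle W,G\rangle\le-1$ and $\langle U,G\rangle\ge0$. In both cases $\langle U-W,G\rangle\ge1$, and
\[
\|U-W-\eta G\|^2\le\|U-W\|^2-2\eta+2\eta^2R^2=\|U-W\|^2-\frac1{2R^2}.
\]
Since $\|U\|^2\le4/\gamma^2$, the number $n$ of corrective rounds is at most $8B$.

If a non-corrective round is a miss, then no $L_i$ covers $W$, and its weight is multiplied by $1+q$. With $M$ misses in total, we get
\[
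(1+q)^{M-n}(cT)^{-n}\le T+1 .
\]
Taking logarithms proves the first claim.

\emph{Padding.} We have $\ell/2\le\ell_0\le\ell$ and $K-\ell_0\ge(K-c)/2$. For $q=\lfloor\ell_0/c\rfloor\ge1$, it follows that $1+\ell/c\le1+2(1+q)\le(1+q)^3$. If $T\ge K$, the first claim bounds the misses before padding by
\[
\frac{26B\ln T}{\ln(1+q)}\le\frac{78B\ln T}{\ln(1+\ell/c)} .
\]
Each remains a miss with probability at most $(K-\ell)/(K-\ell_0)\le2(K-\ell)/(K-c)$. \qed
\end{proof}

\begin{remark}\label{rem}
In dimension $d$, take as the initial pool a $1/(4R)$-net of the ball of radius $2/\gamma$, with unit weights, and create no children. The member closest to $U$ has no corrective rounds. The same argument gives at most $dK\log_2(1+16R/\gamma)$ misses. This is the finite-class bound of \cite{Joshi} applied to the net.
\end{remark}

\section{Proof of Theorem~\ref{thm:low}}\label{app:low}
We use two published results.

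\medskip\noindent\textbf{Hypercontractivity} \cite[Chapter 10]{ODonnell}. Consider a product of finite probability spaces, in each of which every outcome has probability at least $p$. Let $\mathrm T_\sigma$ be the noise operator that independently keeps each coordinate with probability $\sigma$ and resamples it otherwise. If $a>2$ and $0\le\sigma\le(a-1)^{-1/2}p^{1/2-1/a}$, then $\|\mathrm T_\sigma f\|_2\le\|f\|_{a/(a-1)}$ for all $f$.

\medskip\noindent\textbf{Edge coloring} (Pippenger and Spencer \cite{PS}, in the maximum degree form of \cite{Kahn}). For every $r$ there is $\Delta_0(r)$ such that the following holds for $\Delta\ge\Delta_0(r)$. If an $r$-uniform hypergraph has maximum degree at most $\Delta$, and any two edges share at most one vertex, then its edges can be partitioned into at most $2\Delta$ matchings.

\subsection{A Code with Projections of Many Sizes}
\begin{lemma}\label{lem:code}
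Let $\varepsilon_0=12^{-10}$. For every $J$, there are a finite field $\F$, a linear code $C\subseteq\F^E$, and sets $S_1,\ldots,S_J\subseteq E$ of size at least $|E|/2$, such that:
\begin{enumerate}
\item[(i)] a codeword that is nonzero on $S_k$ has at least $\varepsilon_0|E|$ nonzero entries in $S_k$;
\item[(ii)] the spaces $G_k=\{w\in C:w|_{S_k}=0\}$ satisfy $\dim G_{k+1}-\dim G_k\ge|E|/(24J)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\pi$ be the product measure on $\{0,1\}^J$ whose $k$th bit equals $1$ with probability $p_k=(J+k)/(4J)\in[1/4,1/2]$. Draw $u\sim\pi$, and obtain $u'$ by resampling each bit independently with probability $1/3$. The law of $(u,u')$ is symmetric. Hypercontractivity applies with $p=1/4$, $a=9/4$ and $\sigma=\sqrt{2/3}$. For every $A\subseteq\{0,1\}^J$, it gives
\begin{equation}\label{eq:sse}
\Pr[u\in A,\ u'\in A]=\|\mathrm T_\sigma\mathbb I_A\|_2^2\le\pi(A)^{10/9}.
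\end{equation}

Form a bipartite multigraph between two copies of $\{0,1\}^J$ in which a uniformly random edge has the law of $(u,u')$. The probabilities are rational, so this can be done with all multiplicities divisible by $3$. Let $E$ be the edge set. Each copy of $u$ has degree $\pi(u)|E|$. Let $S_k$ consist of the edges with at least one endpoint whose $k$th bit is $0$. Then
\[
|E\setminus S_k|=\Big(\frac{2p_k}3+\frac{p_k^2}3\Big)|E|\le\frac{|E|}2 .
\]
At each vertex $u$, impose $\deg(u)/3$ homogeneous linear equations on the incident edges. The code $C$ is the solution space. We choose the coefficients so that:
\begin{enumerate}
\item[(a)] all maximal minors of the system at each vertex are nonzero;
\item[(b)] for each $k$, the equations at the vertices with $k$th bit $1$ are linearly independent after restriction to $E\setminus S_k$.
\end{enumerate}

To see that this is possible, treat the coefficients as distinct indeterminates. Take any set of the equations in (b), and let $X$ be the set of their vertices. There are at most $\frac13\sum_{u\in X}\deg(u)$ of these equations. At least $2/3$ of the edges at each vertex of $X$ lie in $E\setminus S_k$. So the equations involve at least $\frac12\cdot\frac23\sum_{u\in X}\deg(u)$ such edges. By Hall's theorem, the equations in (b) can be matched to distinct edges of $E\setminus S_k$, and the corresponding minor is a nonzero polynomial over every field. The same is true of the minors in (a). Over a large enough finite field, some choice of coefficients makes all these finitely many minors nonzero.

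A word supported on $E\setminus S_k$ automatically satisfies the equations at the vertices with $k$th bit $0$. There are $\frac23p_k|E|$ other equations, so (b) gives $\dim G_k=p_k^2|E|/3$. Since $p_{k+1}^2-p_k^2\ge1/(8J)$, this proves (ii).

For (i), let $w\in C$ be nonzero on $S_k$. Let $X$ be the nonempty set of vertices that have $k$th bit $0$ and meet a nonzero edge. By (a), more than $1/3$ of the edges at a vertex of $X$ are nonzero. Only a fraction $p_k/3\le1/6$ of its edges lead to vertices with $k$th bit $1$. Hence at least $1/6$ of its edges end in $X$.

Let $A$ be the set of points with a copy in $X$. The number of edges inside $X$ is at least $\frac1{12}\sum_{u\in X}\deg(u)\ge\pi(A)|E|/12$. By (\ref{eq:sse}), $\pi(A)\ge12^{-9}$. All edges meeting $X$ lie in $S_k$, and at least $\frac16\sum_{u\in X}\deg(u)\ge\varepsilon_0|E|$ of them are nonzero. \qed
\end{proof}

\subsection{Hypotheses and Instances}
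Set
\[
r=\min\{K-1,2\ell\},\quad \rho=\frac{c-1}r,\quad \beta=\ln\frac1\rho,\quad b=\lceil\log_2r\rceil,\quad J=br .
\]
Then $r\ge\ell\ge2$ and $0<\rho<1$. Let $m$ be a large integer. The meaning of ``large'' and all $O(1)$ terms below depend only on $K,c,\ell$.

Take the code of Lemma~\ref{lem:code} and let $\theta=\lceil24Jm\beta/(|E|\ln|\F|)\rceil$. Regard $\mathcal C=C^\theta$ as a set of words indexed by $E$ over the alphabet $\F^\theta$. Two such words that differ on $S_k$ differ in at least $\varepsilon_0|E|$ of its positions. Agreement on $S_k$ divides $\mathcal C$ into cells of size $s_k=|\F|^{\theta\dim G_k}$, and
\begin{equation}\label{eq:scales}
s_{k+1}/s_k\ge\rho^{-m}.
\end{equation}

Identify the labels $1,\ldots,r$ with distinct elements of $\F_{2^b}$, and call $K$ the \emph{default} label. Let $n=\lceil rm\beta/\ln2\rceil$, and let $Z$ be the set of $z\in\F_{2^b}^n$ whose first coordinate is one of these $r$ elements. A \emph{hypothesis} is a pair $v=(w,z)\in\mathcal C\times Z$, and its \emph{own label} is $z_1$. The number $N$ of hypotheses satisfies
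\begin{equation}\label{eq:N}
\ln N\le24Jm\beta+brm\beta+O(1)=25Jm\beta+O(1).
\end{equation}

A \emph{direction} is a vector $g\in\F_2^n$ with $g_1=1$. The \emph{block} of stage $k$ and direction $g$ through the hypothesis $(w^0,z^0)$ is
\[
Q=\{(w,z)\in\mathcal C\times Z:\ w|_{S_k}=w^0|_{S_k},\ z-z^0\in\F_{2^b}\,g\}.
\]
For fixed $k$ and $g$, the blocks partition the hypotheses. Each block contains $s_k$ hypotheses with each of the $r$ own labels. We will use the following fact.
\begin{quote}
$(\ast)$ Two hypotheses in a block that have different own labels determine its direction, namely $g=(z-z')/(z_1-z_1')$.
\end{quote}

\begin{lemma}\label{lem:embed}
There is an absolute constant $\Lambda$, and there are real vectors with $\|\phi(v)\|=1$ and $\|\psi(Q)\|^2\le\Lambda$, such that $\phi(v)\cdot\psi(Q)=1$ if $v\in Q$, and $\phi(v)\cdot\psi(Q)\in[0,1/8]$ otherwise.
\end{lemma}
\begin{proof}
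A test is a pair $(i,\xi)\in E\times\F_2^n$, and its value on $(w,z)$ is $(w_i,\xi\cdot z)$. Call it valid for $Q$ if $i\in S_k$ and $\xi\cdot g=0$. At least a quarter of the tests are valid, and each valid test is constant on $Q$.

Let $(w,z)\notin Q$. If $w$ and $w^0$ differ on $S_k$, then at least an $\varepsilon_0$ fraction of the valid tests distinguish $(w,z)$ from $Q$. Otherwise $z-z^0\notin\F_{2^b}\,g$. The binary vectors orthogonal to $g$ span, over $\F_{2^b}$, the whole hyperplane orthogonal to $g$. So the additive map $\xi\mapsto\xi\cdot(z-z^0)$ does not vanish on all of them, and hence is nonzero on at least half of them.

Let $\mathcal T$ be the set of $\nu$-tuples of tests, where $\nu=\lceil3/\varepsilon_0\rceil$. Let $\mathcal T_Q$ consist of the tuples of tests that are valid for $Q$. Using orthonormal vectors indexed by a tuple and its value, define
\[
\phi(v)=\frac1{\sqrt{|\mathcal T|}}\sum_{\tau\in\mathcal T}\e_{\tau,\tau(v)},\qquad
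\psi(Q)=\frac{\sqrt{|\mathcal T|}}{|\mathcal T_Q|}\sum_{\tau\in\mathcal T_Q}\e_{\tau,\tau(Q)} .
\]
The inner product is the fraction of $\mathcal T_Q$ on which $v$ agrees with $Q$. It equals $1$ for $v\in Q$ and is at most $(1-\varepsilon_0)^\nu\le1/8$ otherwise. Finally, $\|\psi(Q)\|^2=|\mathcal T|/|\mathcal T_Q|\le4^\nu$, which we take as $\Lambda$. \qed
\end{proof}

The instance for block $Q$ is $\x_Q=(1,\psi(Q))$. The matrix $U_v$ has column $(4,0)$ for the default label, column $(0,8\phi(v))$ for the own label of $v$, and zero columns elsewhere. Thus $\|\x_Q\|^2\le1+\Lambda$ and $\|U_v\|^2=80$. The scores of $U_v$ on $\x_Q$ are
\begin{equation}\label{eq:scores}
\begin{array}{c|ccc}
&\ \text{default label}\ &\ \text{own label}\ &\ \text{other labels}\\ \hline
v\in Q&4&8&0\\
v\notin Q&4&\text{in }[0,1]&0
\end{array}
\end{equation}
So $v$ predicts its own label if $v\in Q$ and the default label otherwise, with margin at least $3$ in both cases.

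\subsection{The Elimination Process}
We define a random sequence of instances and candidate sets. We maintain a random set $V$ of \emph{living} hypotheses, together with the probability $\delta$ that any given hypothesis is living. Initially all hypotheses are living and $\delta=1$.

There are $J$ stages. Stage $k$ starts by keeping each living hypothesis independently, with the probability that reduces $\delta$ to $1/(4rs_k)$. It then runs $m$ phases, each of which multiplies $\delta$ by $\rho$. By (\ref{eq:scales}), the resulting value of $\delta$ is large enough to start the next stage.

Fix an integer $\Delta\ge\max\{\Delta_0(r),42,\log_2(4r)\}$. At the start of a phase of stage $k$, put
\[
\lambda=s_k\delta\in\Big[\frac{\rho^m}{4r},\frac1{4r}\Big],\qquad D=\Big\lfloor\frac{\Delta}{6\lambda^{r-1}}\Big\rfloor .
\]
Then $\Delta/7\le D\lambda^{r-1}\le\Delta/6$. We assign to this phase, in advance, $D$ directions used by no other phase. All phases together need $O(1)\cdot m\,e^{(r-1)m\beta}$ directions. Since $2^{n-1}\ge e^{rm\beta}/2$ are available, there are enough for large $m$.

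The blocks of the phase are the blocks of stage $k$ with these directions. A \emph{transversal} is a subset of such a block with exactly one hypothesis of each own label. It is living if all its members are living at the start of the phase. A living transversal is \emph{good} if
\begin{enumerate}
\item its block contains no other living hypothesis, and
\item each of its members lies in living transversals of at most $\Delta$ directions of the phase.
\end{enumerate}

Choose, by a fixed rule, a largest family $\mathcal M$ of disjoint good transversals. The phase has one round for each $F\in\mathcal M$. In this round we present $\x_Q$, where $Q$ is the block of $F$. We draw a uniformly random set of $c-1$ winners from $F$. The candidate set consists of their own labels and the default label, and the other members of $F$ are removed from $V$. After these rounds, each living hypothesis outside $\bigcup\mathcal M$ is kept independently with probability $\rho$.

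Given the past, each living hypothesis survives the phase with probability exactly $\rho$. By condition 1, a survivor predicts a candidate label in every round of the phase.

\begin{lemma}\label{lem:match}
In a phase that starts with the value $\delta$, we have $\mathbb E|\mathcal M|\ge N\delta/(28r)$.
\end{lemma}
\begin{proof}
We first claim that, at the start of the phase, every set $H$ of hypotheses satisfies
\begin{equation}\label{eq:prod}
\Pr[H\subseteq V]\le\delta^{|H|},
\end{equation}
with equality if $H$ is a transversal of this phase. In an earlier phase, any $j$ members of a selected transversal all survive with probability $\binom{c-1}j/\binom rj\le\rho^j$, with equality for $j=1$. Different selected transversals and the unselected hypotheses are treated independently. Induction gives (\ref{eq:prod}). By $(\ast)$, two members of a current transversal never lie in one transversal of an earlier phase. This gives the equality.

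Write $s=s_k$. The phase has $DN/(rs)$ blocks, each with $s^r$ transversals, and no two blocks share a transversal. The expected number of living transversals is therefore
\[
\frac{DN}{rs}\,s^r\delta^r=\frac{N\delta}r\,D\lambda^{r-1}\ge\frac{N\delta\Delta}{7r}.
\]

Condition on a transversal $F$ being living. By (\ref{eq:prod}) and its equality case, a set $H$ disjoint from $F$ is living with conditional probability at most $\delta^{|H|}$. So condition 1 fails with probability at most $rs\delta\le1/4$.

Suppose that condition 2 fails at $v\in F$. Then there are living transversals through $v$ in $\Delta$ directions other than that of $F$. By $(\ast)$, their $(r-1)\Delta$ members other than $v$ are distinct and lie outside $F$. By a union bound, this has conditional probability at most
\[
\binom D\Delta(s\delta)^{(r-1)\Delta}\le\Big(\frac{eD\lambda^{r-1}}\Delta\Big)^\Delta\le2^{-\Delta}\le\frac1{4r}.
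\]
Thus $F$ is good with conditional probability at least $1/2$.

A block contains at most one good transversal. Hence the good transversals form a hypergraph of maximum degree at most $\Delta$, and by $(\ast)$ two of them share at most one member. By the edge coloring theorem, $\mathcal M$ has at least $1/(2\Delta)$ times as many elements as this hypergraph has edges. Taking expectations proves the lemma. \qed
\end{proof}

In every phase, $N\delta\ge|Z|\lambda\ge e^{(r-1)m\beta}/(4r)$. So for large $m$,
\begin{equation}\label{eq:match}
\mathbb E|\mathcal M|-1\ge\frac{N\delta}{30r}.
\end{equation}

\subsection{Counting the Misses}
Let $V_\infty$ and $\delta_\infty$ be the final values of $V$ and $\delta$. Draw a run $\omega$ of the process together with a true hypothesis $v$, with probability
\[
\Pr[\omega]\,\frac{\mathbb I_{\{v\in V_\infty(\omega)\}}}{N\delta_\infty}.
\]
These numbers sum to $1$ and do not depend on the learner. The true label in round $t$ is the prediction $y_v^t$ of $v$, which is always a candidate. The expected number of misses is
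\begin{equation}\label{eq:plant}
\frac1{N\delta_\infty}\,\mathbb E\sum_t\sum_{v\in V_\infty}\mathbb I_{\{y_v^t\notin L^t\}},
\end{equation}
where $\mathbb E$ refers to the original process and the learner's coins.

Consider a round that is not the last of its phase, and let $\delta$ be the value at the start of that phase. Condition on the whole process up to this round and on the list $L^t$. Take the $r$ members of the current transversal and one member of the next transversal. The latter lies outside the current block, so it predicts the default label. These $r+1$ hypotheses predict distinct labels, and $L^t$ misses at least $r+1-\ell$ of them.

None of them has yet faced elimination in this phase. So each belongs to $V_\infty$ with conditional probability $\delta_\infty/\delta$. The round therefore contributes at least $(r+1-\ell)/(N\delta)$ to (\ref{eq:plant}). Summing over the $Jm$ phases and using (\ref{eq:match}), the expected number of misses is at least
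\begin{equation}\label{eq:one}
Jm\,\frac{r+1-\ell}{30r}.
\end{equation}
By (\ref{eq:N}), the process has at most $JmN\le e^{26Jm\beta}$ rounds for large $m$.

Now let $B_0=80(1+\Lambda)$ and $h=\lfloor B/B_0\rfloor\ge B/(2B_0)$. Run $h$ independent copies one after another, in orthogonal subspaces, with
\[
m=\Big\lfloor\frac{\ln(T/h)}{26J\beta}\Big\rfloor .
\]
They use at most $T$ rounds. Fill any remaining rounds with the instance $(1,0)$ of the first copy and any $c$ candidates that include the default label. Bound (\ref{eq:one}) applies to every copy, because earlier copies can be regarded as part of the learner's coins.

Stack the $h$ true matrices $U_v$ and divide by $\sqrt{80h}$ to obtain $W^*$ with norm $1$. Multiply all instances by $R/\sqrt{1+\Lambda}$. The scores in (\ref{eq:scores}) are then multiplied by $R/\sqrt{hB_0}\ge\gamma$. So the sequence is admissible and has the margin claimed in the theorem.

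For large $T$ we have $Jm\ge\ln T/(27\beta)$, and the expected number of misses is at least
\begin{equation}\label{eq:final}
\frac{B\ln T}{1620B_0}\cdot\frac{r+1-\ell}{r\beta}
=\frac{B\ln T}{1620B_0}\cdot\frac{r+1-\ell}{r+1-c}\cdot\frac{1-\rho}{\beta}.
\end{equation}
The middle factor equals $(K-\ell)/(K-c)$ if $r=K-1$, and is at least $1/2$ if $r=2\ell$. For the last factor, use $\rho\ln(1/\rho)\le1-\rho$ and $1/\rho\le4\ell/c$ to get
\[
\frac\beta{1-\rho}\le1+\ln\frac{4\ell}c\le4\ln\Big(1+\frac\ell c\Big).
\]
So (\ref{eq:final}) is at least $\kappa\Psi$ with $\kappa=1/(12960B_0)$. Some sequence in the support of the distribution attains at least this value. \qed

\section{Proof of Theorem~\ref{thm:avg}}\label{app:avg}
\begin{proof}
We repeat Appendix~\ref{app:low} with $c=2$ and without the code. That is, $J=1$, the set $\mathcal C$ consists of a single word of length one, $S_1=E$ and $s_1=1$.

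In Lemma~\ref{lem:embed}, exactly half of the tests are now valid for a block. At least half of the valid tests detect any given hypothesis outside the block. So we may take $\nu=3$ and $\Lambda=8$, which gives $B_0=720$.

There is only one stage, so (\ref{eq:scales}) is not needed. Lemma~\ref{lem:match} and bound (\ref{eq:one}) are unchanged. Now $\ln N\le brm\beta+O(1)$, so one copy has at most $e^{2brm\beta}$ rounds for large $m$. Take $h=\lfloor B/720\rfloor$ copies and $m=\lfloor\ln(T/h)/(2br\beta)\rfloor$. The expected number of misses is at least $hm/(30r)$. Since $r\le2\ell$ and $\beta=\ln r$, this is at least $\kappa_\ell B\ln T$ for large $T$.

It remains to check average separability. All scores in (\ref{eq:scores}) are nonnegative, and the default label is one of the two candidates. So the average candidate score is at least $2$. The true label is a candidate, so every non-candidate has score at most $1$. The same holds in the filler rounds. After rescaling, the average margin is at least $\gamma$. \qed
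\end{proof}

\end{document}
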